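# Label Complexity Under Covariate Shift: The Degree in the Weight Ratio Is 0, 1/r or 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning under covariate shift when the target distribution is at most $w$ times the source distribution. Unlabeled points can be drawn from both, but only source points can be labeled. On a small discrete domain, rejection sampling makes the number of labels independent of $w$. We classify what polynomial-time learners can achieve on a large domain. For every efficiently PAC learnable class and every fixed number $r$ of rounds of label requests, the optimal degree in $w$ of the number of labels is exactly $0$, $1/r$ or $1$. If the class is not efficiently PQ learnable, the degree is $1$ for any number of rounds. Otherwise the class has a depth $K\le\infty$, and the degree is $1/r$ for $r\le K$ and $0$ for $r>K$. This classification is unconditional. If one-way functions exist, every case occurs for some class with string-valued labels. Among Boolean classes, parities have depth $0$, and conjunctions have degree $1$ unless DNF formulas are efficiently learnable.

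## 1 Introduction

### 1.1 Problem Setting

In Domain Adaptation (DA), a predictor is trained on one population and used on another. Often only the first population can be labeled. A hospital, for instance, may be able to order an expensive assay on any specimen in its archive, while it has only routine measurements for the patients of a new clinic. If few archived specimens resemble the new patients, the hospital would like to spend its assays on those few.

Let $P$ be the source distribution and $Q$ the target distribution, and assume the weight ratio bound $Q\le wP$. Pagnoni, Gramatovici and Liu [22] showed that running a PAC learner with accuracy $\epsilon/w$ solves the DA problem. The cost is polynomial in $w$, with a degree that depends on the learner. They analyzed rejection sampling as a way to lower that degree for discrete distributions of bounded variance, and they asked for lower bounds that hold for all algorithms.

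In general the number of *draws* must be at least linear in $w$, since the source can waste a $1-1/w$ fraction of its mass on one point. But their sampler never reads the label of a rejected point, so the number of *labels* it needs does not depend on $w$. It achieves this by estimating individual point masses, which on $\{0,1\}^n$ can take exponential time. We therefore ask:

> Among learners that run in polynomial time, what is the smallest degree in $w$ of the number of labels?

Rejection sampling requests all its labels in one round, and we also allow $r$ rounds. One might expect the answer to range over $[0,1]$ as the class varies. We show that only $0$, $1/r$ and $1$ are possible. For example, a two-round learner with $w^{0.49}$ labels can always be improved to a two-round learner whose number of labels does not depend on $w$. A learner with $w^{0.99}$ labels and any number of rounds can always be improved to one with two rounds and $\sqrt w$ labels. These statements suppress polynomial factors in the dimension and the inverse accuracy.

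Section 2 sets up the model. Section 3 states the classification and proves the gap between $1/r$ and $1$. Section 4 proves the gap between $0$ and $1/r$. Section 5 shows that the cases occur, and Section 6 concludes.

### 1.2 Related Work

The weight ratio assumption follows Ben-David and Urner [1]. Unlabeled target data has been used to reweight the source in [13, 21]. Theoretical work on active DA mostly requests labels of *target* points [3, 12, 19]. Trade-offs between rounds and queries are known for particular active learning problems, such as [2]. We know of no earlier result restricting the possible degrees for all classes.

Our first gap involves PQ learning, introduced by Goldwasser et al. [11], in which the shift is arbitrary and the predictor may abstain. Kalai and Kanade [15] showed that for Boolean classes it is equivalent to reliable learning. Klivans, Patel, Stavropoulos and Vasilyan [17] showed that it is also equivalent to testable learning with distribution shift (TDS learning) [18]. These works do not consider label requests. We observe that a learner that saves labels is a TDS learner in disguise. The step from TDS to PQ learning is due to [17]. Appendix 2 follows their plan, a hybrid argument followed by boosting, in a form that covers arbitrary labels. Recursing on the region where a predictor abstains is standard in active learning [8, 16].

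The second gap is our main technical contribution. It combines a new layered simulation with a multiplicative weights argument in the spirit of Vadhan and Zheng [23] and a compression bound in the style of Littlestone and Warmuth [20]. The examples of Section 5 let the data reveal cryptographic keys, an old device in learning theory (see Blum [4]).

## 2 Preliminaries

### 2.1 Definitions

The input space is $\mathcal X=\{0,1\}^n$. A concept class $\mathcal C$ consists, for each $n$, of a set $\mathcal C_n$ of functions $c:\mathcal X\to\mathcal Y$. Labels and descriptions of concepts are strings of length $\mathrm{poly}(n)$. The class is *Boolean* if $\mathcal Y=\{0,1\}$. Hypotheses are circuits, and $\mathrm{err}_Q(h)=Q(h\ne c)$. We write $\mu(g)$ for the mean of $g$ under $\mu$. We take $w\ge1$ and $1/\epsilon\ge2$ to be integers, and algorithms may toss coins of rational bias.

**Definition 1 (Active DA learner).** On input $n,w,\epsilon$, the learner draws an unlabeled *pool* of $t=t(n,w,\epsilon)$ points from $P$ and an unlabeled sample of $t$ points from $Q$. In each round it names some pool positions and receives their labels. It then outputs a hypothesis $h$. We require
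$$\mathbb E\,\mathrm{err}_Q(h)\le\epsilon\qquad\text{for all }c\in\mathcal C_n\text{ and all }P,Q\text{ with }Q\le wP.$$
The learner is *efficient* if it runs in time $\mathrm{poly}(n,w,1/\epsilon)$. Its bounds on time, on rounds, and on the total number $L(n,w,\epsilon)$ of labels hold in every execution.

Unless qualified, "learner" means active DA learner.

**Definition 2 (Degree).** $\deg_r(\mathcal C)$ is the infimum of those $\alpha\ge0$ for which some efficient learner with at most $r$ rounds has $L\le w^\alpha\,\mathrm{poly}(n,1/\epsilon)$. With no limit on rounds we write $\deg_\infty(\mathcal C)$.

Our reductions use a learner at only one value of $w$.

**Definition 3 (Undercutting).** A learner *undercuts* a function $f$ if there is an efficiently computable $w_0(n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$ such that $L(n,w_0,\epsilon)\le f(w_0)$ for all $n,\epsilon$.

If $L\le w^\alpha\,\mathrm{poly}(n,1/\epsilon)$ and $\alpha<1/r$, then the learner undercuts $w^{1/r}/(4r)$: take $w_0$ to be a large enough polynomial.

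**Definition 4 (PQ learner).** A PQ learner receives labeled draws from $\mu$ and unlabeled draws from $\nu$, where $\mu$ and $\nu$ are arbitrary. It outputs $h:\mathcal X\to\mathcal Y\cup\{\bot\}$. Its *abstention* $\mathbb E\,\mu(h=\bot)$ and its *error* $\mathbb E\,\nu(h\notin\{c,\bot\})$ must both be at most $\epsilon$. A *weak* PQ learner is allowed abstention $3/4$. Here efficient means time $\mathrm{poly}(n,1/\epsilon)$.

We use the hybrid argument in the following form. Let $\phi:\mathcal X^t\to\{0,1\}$ be a random function, and let $\Phi(\mu)$ be its expected value on $t$ independent draws from $\mu$. A *$(\mu,\nu)$-slice* of $\phi$ is the function
$$g(x)=\phi(y_1,\dots,y_{i-1},x,y_{i+1},\dots,y_t),$$
where $i$ is uniform in $[t]$, the earlier $y$'s are drawn from $\mu$, and the later ones are drawn from $\nu$. Telescoping over $i$ gives
$$\Phi(\nu)-\Phi(\mu)=t\,\mathbb E[\nu(g)-\mu(g)].\tag{1}$$

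### 2.2 Assumptions

As in [22], one concept labels both distributions and the bound $w$ is known. Nothing else is assumed about $P$ and $Q$.

Two conventions do not affect the degree. First, expected error $\epsilon\delta$ gives the usual $(\epsilon,\delta)$ guarantee by Markov's inequality. Second, we allow improper hypotheses. If $\mathcal C$ has an efficient proper PAC learner with accuracy $\epsilon/2$ from $m$ examples, we can learn $h$ to accuracy $\epsilon/(2m)$ and run that learner on target points labeled by $h$.

**Proposition 1.** *Let $\mathcal C$ be efficiently PAC learnable. There are one-round learners of each of the following kinds.*

*(a) A possibly inefficient learner with $\mathrm{poly}(n,w,1/\epsilon)$ draws and $\mathrm{poly}(n,1/\epsilon)$ labels.*

*(b) For $w\ge2^n$, an efficient learner with $\mathrm{poly}(n,1/\epsilon)$ labels.*

*(c) An efficient learner with $w\,\mathrm{poly}(n,1/\epsilon)$ labels.*

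*Proof.* The arguments are standard and appear in Appendix 1. ∎

By (a), a positive degree always has a computational cause. By (b), we may assume $\log_2w\le n$, so powers of $\log w$ can be absorbed into $\mathrm{poly}(n)$.

## 3 Can the Number of Labels Be Sublinear in $w$?

### 3.1 The Classification

**Theorem 1.** *Let $\mathcal C$ be efficiently PAC learnable.*

1. *If $\mathcal C$ is not efficiently PQ learnable, then $\deg_r(\mathcal C)=1$ for all $1\le r\le\infty$.*
2. *Otherwise $\deg_\infty(\mathcal C)=0$, and there is a **depth** $K\in\{0,1,2,\dots,\infty\}$ such that for every finite $r$,*
$$\deg_r(\mathcal C)=\begin{cases}1/r&\text{if }r\le K,\\0&\text{if }r>K.\end{cases}$$

*In every case the infimum defining the degree is attained.*

*Proof.* We use Theorems 2 and 3 below. In case 1, no efficient learner undercuts $w/4$, by Theorem 2. Hence every degree is at least $1$, and Proposition 1(c) attains this value.

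In case 2, Theorem 2 gives a learner of degree $0$ with unlimited rounds and one of degree $1/r$ with $r$ rounds. If $\deg_r(\mathcal C)<1/r$, Theorem 3 gives an $r$-round learner of degree $0$. Since $\deg_r$ is nonincreasing in $r$, we can take $K$ to be the number of finite $r$ with $\deg_r(\mathcal C)>0$. ∎

### 3.2 Saving Labels Is Equivalent to PQ Learning

**Theorem 2.** *For an efficiently PAC learnable class, the following are equivalent.*

*(i) Some efficient learner, with any number of rounds, undercuts $w/4$.*

*(ii) The class is efficiently PQ learnable.*

*(iii) For each fixed $r$, some efficient $r$-round learner uses $w^{1/r}\,\mathrm{poly}(n,1/\epsilon)$ labels.*

*(iv) Some efficient learner uses $O(\log(w/\epsilon))$ rounds and $\mathrm{poly}(n,1/\epsilon)$ labels.*

The proof needs two lemmas.

**Lemma 1.** *Condition (i) gives an efficient weak PQ learner.*

To prove it, we hide unlabeled points from $\nu$ in a labeled pool from $\mu$, at rate $1/w_0$. If the learner requests no hidden point, its output can be trusted on $\nu$. If it finds hidden points more often than chance allows, it distinguishes $\nu$ from $\mu$, and this tells us where to abstain. Appendix 2 gives the details.

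**Lemma 2.** *Suppose a procedure $B$ uses $m$ labeled draws and has, for all $\mu,\nu$, abstention at most $\beta$ and error at most $\epsilon$. For any integers $k,M\ge1$, we can achieve abstention $\beta^k+km/M$ and error $k\epsilon$ with $k$ calls to $B$. This uses $kM$ draws from $\mu$, of which at most $km$ are labeled, in $k$ rounds.*

*Proof.* Put $U_0=\mathcal X$. In step $j$, take $M$ fresh draws from $\mu$, and let $N_j$ be the number that lie in $U_{j-1}$. If $N_j\ge m$, label the first $m$ of them and run $B$ on $\mu(\cdot\mid U_{j-1})$ and $\nu$ to get $h_j$. Otherwise put $h_j\equiv\bot$. Let $U_j=U_{j-1}\cap\{h_j=\bot\}$. The final predictor follows the first $h_j$ that does not abstain, so its error is at most $k\epsilon$.

Condition on $U_{j-1}$ and let $u=\mu(U_{j-1})>0$. Since $N_j$ is binomial,
$$\Pr(N_j<m)\le\mathbb E\frac m{N_j+1}\le\frac m{Mu}.$$
Thus the conditional mean of $\mu(U_j)$ is at most $\beta u+m/M$. Iterating gives the bound on abstention. ∎

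*Proof of Theorem 2.* Condition (i) follows from (iv), and also from (iii) with $r=2$. Each of (i) and (ii) gives a weak PQ learner. It remains to derive (ii), (iii) and (iv) from a weak PQ learner.

Given $\theta\in(0,1)$, let $k=\lceil\log_{4/3}(2/\theta)\rceil$. Apply Lemma 2 to the weak learner at error $\epsilon/k$, with $M=\lceil2km/\theta\rceil$, and label all $kM$ draws in advance. The result $B_\theta$ has abstention $\theta$ and error $\epsilon$, and it uses
$$m_\theta=\theta^{-1}\,\mathrm{poly}(n,1/\epsilon,\log(1/\theta))$$
labeled draws. Taking $\theta=\epsilon$ proves (ii).

For (iii), let $1/\theta=\lceil(4w/\epsilon)^{1/r}\rceil$. Apply Lemma 2 to $B_\theta$ at error $\epsilon/(2r)$, with $\mu=P$, $\nu=Q$, $k=r$ and $M=4rm_\theta w/\epsilon$. The abstention under $P$ is at most $\epsilon/(2w)$, so under $Q$ it is at most $\epsilon/2$. Replacing $\bot$ by any label gives expected target error at most $\epsilon$, from $rm_\theta$ labels in $r$ rounds.

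For (iv), do the same with the weak learner itself at error $\epsilon/(2k)$, where $k=\lceil\log_{4/3}(4w/\epsilon)\rceil$ and $M=4kmw/\epsilon$. In both cases Proposition 1(b) absorbs the powers of $\log w$. ∎

## 4 Selecting Source Points in a Fixed Number of Rounds

Theorem 2 removes the dependence on $w$ by adding rounds. We now show that a learner that beats $w^{1/r}$ by a constant factor needs no additional rounds. For $r=1$, the result is a polynomial-time substitute for rejection sampling, which chooses its points without seeing a label or estimating a density.

### 4.1 Self-Improvement

**Theorem 3.** *Fix $r\ge1$. If an efficient $r$-round learner $A$ undercuts $w^{1/r}/(4r)$, then there is an efficient $r$-round learner that uses $\mathrm{poly}(n,1/\epsilon)$ labels for every $w$.*

We always run $A$ with accuracy $\epsilon/4$ and ratio $w_0=w_0(n,\epsilon/4)$, whatever the true $w$ is. Its pool size $t$ and its number of labels $L$ are then $\mathrm{poly}(n,1/\epsilon)$. Put $q=\lfloor w_0^{1/r}\rfloor$. Since $4rL$ is an integer,
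$$q^r\le w_0,\qquad L/q\le1/(4r).\tag{2}$$

We build an artificial source for $A$. Give each pool position an independent *level* $\lambda_i\in\{1,\dots,r+1\}$, with $\Pr(\lambda_i>j)=q^{-j}$ for $0\le j\le r$. The levels are not shown to $A$.

For $j\le r$ and distributions $\mu_1,\dots,\mu_j$, the *$(\mu_1,\dots,\mu_j)$-run* is the following experiment. A position of level $k\le j$ is filled from $\mu_k$. All other positions, and the target sample, are filled from $Q$. Then $A$ is run with labels given by $c$.

A run is *$j$-orderly* if, for every $k\le j$, round $k$ requests only positions of level at most $k$. Let $p_j(\mu_1,\dots,\mu_j)$ be the probability that the $(\mu_1,\dots,\mu_j)$-run is $j$-orderly, and let $p_0=1$.

If every level is filled from $Q$, then $A$ cannot tell the levels apart, so it is usually orderly. We replace $Q$ by real source points one level at a time while keeping $A$ orderly. Deciding whether a run is $j$-orderly requires no label of level $j$, so we can choose $\mu_j$ before paying for its labels. The following lemma makes that choice.

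**Lemma 3 (Imitation).** *Let $Q\le wP$, let $1/\gamma$ be a positive integer, and let $\phi:\mathcal X^t\to\{0,1\}$ be a random circuit. There is an algorithm that takes*
$$S=O\big((t/\gamma)^2\log(2wt/\gamma)\big)$$
*independent copies of $\phi$, together with unlabeled draws from $P$ and $Q$, and outputs an explicit distribution $\mu$ on its source draws such that*
$$\mathbb E\,\Phi(\mu)\ge\Phi(Q)-\gamma.$$
*Its running time is polynomial in $n,w,t,1/\gamma$ and the circuit size.*

#### Description of the Algorithm

One *attempt* performs steps 1–3 for $j=1,\dots,r$, and then step 4.

1. Define a random circuit $\phi^{(j)}$ by hard-wiring fresh choices of the levels, the labeled points of levels below $j$, the draws from $Q$ for levels above $j$, the target sample, and the coins of $A$. On input $(y_1,\dots,y_t)$, the circuit puts $y_i$ at each position $i$ of level $j$. It outputs $1$ if the resulting run is $j$-orderly.
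2. Apply Lemma 3 to $\phi^{(j)}$, with $\gamma=1/(4r)$ and fresh unlabeled data, to obtain $\mu_j$.
3. Draw $rS+1$ independent blocks of $t$ points from $\mu_j$ and request their labels. This is round $j$. Reserve one block for each later circuit copy and one for step 4.
4. Perform the $(\mu_1,\dots,\mu_r)$-run on the reserved blocks. Stop and fail at the first request that violates $r$-orderliness. If there is none, succeed and return the hypothesis of $A$.

Make $\lceil\log_2(2/\epsilon)\rceil$ independent attempts in parallel. Output the hypothesis of the first successful attempt, or an arbitrary hypothesis if all fail.

#### Correctness of the Algorithm

The circuit in step 1 can be built from the labels already obtained. It outputs $0$ at the first violation. Until then, rounds $1,\dots,j-1$ request only levels below $j$, and the requests of round $j$ are inspected but not answered.

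No block is used before the step for which it is reserved. Hence, given $\mu_1,\dots,\mu_{j-1}$, the copies of $\phi^{(j)}$ are independent, and their mean on inputs from $\mu$ is $p_j(\mu_1,\dots,\mu_{j-1},\mu)$.

**Claim.** *For all $\mu_1,\dots,\mu_{j-1}$,*
$$p_j(\mu_1,\dots,\mu_{j-1},Q)\ge p_{j-1}(\mu_1,\dots,\mu_{j-1})-L/q.$$

*Proof.* Both probabilities refer to the same experiment, in which all levels from $j$ upward are filled from $Q$. Condition on the values $\min(\lambda_i,j)$, on all the points, and on the coins of $A$. This determines the requests and whether the run is $(j-1)$-orderly. A position with $\lambda_i\ge j$ still has $\lambda_i>j$ with probability exactly $1/q$. A union bound over the requests of round $j$ proves the claim. ∎

Lemma 3, the claim and (2) give
$$\mathbb E\,p_j(\mu_1,\dots,\mu_j)\ge\mathbb E\,p_{j-1}(\mu_1,\dots,\mu_{j-1})-\frac1{2r}.$$
So an attempt succeeds with probability at least $1/2$.

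Now condition on $\mu_1,\dots,\mu_r$. The pool in step 4 is i.i.d. from
$$P'=\sum_{j=1}^r(q^{1-j}-q^{-j})\,\mu_j+q^{-r}Q,$$
and $Q\le w_0P'$ by (2). If all its requests were answered, $A$ would therefore have expected target error at most $\epsilon/4$. A successful attempt does answer all requests, so
$$\mathbb E[\mathrm{err}_Q(h)\,\mathbf 1_{\text{success}}]\le\epsilon/4.$$
The expected error given success is thus at most $\epsilon/2$. All attempts fail with probability at most $\epsilon/2$. The final output has expected error at most $\epsilon$.

#### Imitating the Target

*Proof of Lemma 3.* Put $\beta=\gamma/(4t)$, $N=C(wt/\beta^3)^2$ and $S=\lceil\beta^{-2}\ln N\rceil$. For a large enough absolute constant $C$,
$$N^{St}\exp\big(-(N-St)\beta/w\big)\le\beta.\tag{3}$$
Draw $u_1,\dots,u_N$ from $P$. For $s=1,\dots,S$, let $\mu_s$ choose position $k$ with probability proportional to $(1+\beta)^{\sum_{s'<s}g_{s'}(u_k)}$, and let $g_s$ be a $(\mu_s,Q)$-slice of the $s$-th copy of $\phi$. Output $\mu_s$ for a uniformly random $s$.

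Write $\bar g=\frac1S\sum_sg_s$. Step $s$ multiplies the total weight by $1+\beta\mu_s(g_s)$. Comparing the final total with the largest single weight gives
$$S\ln(1+\beta)\max_k\bar g(u_k)\le\ln N+\beta\sum_s\mu_s(g_s).$$
Since $\ln(1+\beta)\ge\beta-\beta^2$,
$$\frac1S\sum_s\mu_s(g_s)\ge\max_k\bar g(u_k)-2\beta.\tag{4}$$

Next we compare this maximum with $Q(\bar g)$. Fix the copies of $\phi$, the slice indices and the target draws, all of which are independent of the $u_k$. Then $\bar g$ is determined by the list of at most $St$ positions sampled for the slices, and by the points at those positions.

There are at most $N^{St}$ possible lists. Each fixed list defines a function $G:\mathcal X\to[0,1]$ that is independent of the points at the other positions. The set $\{G\ge Q(G)-\beta\}$ has $Q$-mass at least $\beta$, because $0\le G\le1$. Its $P$-mass is therefore at least $\beta/w$. By (3), with probability at least $1-\beta$ this set contains some $u_k$ for every list simultaneously. Hence
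$$\mathbb E\big[Q(\bar g)-\max_k\bar g(u_k)\big]\le2\beta.\tag{5}$$

Finally, apply (1) at each step, conditionally on the $u_k$ and the earlier steps. With (4) and (5) this gives
$$\frac1S\sum_s\mathbb E[\Phi(Q)-\Phi(\mu_s)]=t\,\mathbb E\Big[Q(\bar g)-\frac1S\sum_s\mu_s(g_s)\Big]\le4\beta t=\gamma.\qquad∎$$

#### Algorithm Complexity

The circuits have size $\mathrm{poly}(n,1/\epsilon)$, so the running time is $\mathrm{poly}(n,w,1/\epsilon)$. Labels are requested only in step 3, in $r$ rounds. Their number is
$$\lceil\log_2(2/\epsilon)\rceil\,r(rS+1)t=O\big(r^4t^3\log(2rtw)\log(2/\epsilon)\big).$$
Running $A$ with $w=1$ shows that the class is efficiently PAC learnable, so Proposition 1(b) absorbs the factor $\log w$. This completes the proof of Theorem 3.

## 5 Which Cases Occur?

### 5.1 Every Depth Occurs

A *weak pseudorandom function* is an efficiently computable family $F_k:\{0,1\}^d\to\{0,1\}$, with $k\in\{0,1\}^d$, that has the following property. For a uniform key, polynomially many pairs $(u,F_k(u))$ with uniform $u$ are indistinguishable from uniform pairs by polynomial-size circuits. Such a family exists if there are one-way functions secure against such circuits [10, 14].

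**Theorem 4.** *If such one-way functions exist, then case 1 of Theorem 1 occurs, and case 2 occurs with every depth $K\in\{0,1,\dots,\infty\}$.*

The lower bounds use the layered source of Section 4. Points have the form $(u,b_1,\dots,b_K)\in\{0,1\}^{d+K}$, with $K\le d$. Given keys $k_1,\dots,k_K$ and $j\le K+1$, let $R_j$ be the distribution with $u$ uniform and
$$b_i=F_{k_i}(u)\ \text{ if }i=j,\qquad b_i=1-F_{k_i}(u)\ \text{ if }i\ne j.$$

**Lemma 4.** *Fix $r\le K$ and an integer polynomial $q=q(d)\ge 2$. Suppose that for all keys the class contains two concepts that*

- *agree on the supports of $R_1,\dots,R_r$,*
- *differ everywhere on the support of $R_{K+1}$, and*
- *equal $(k_1,\dots,k_j)$ on the support of $R_j$, for each $j<r$.*

*Then for all large $d$, every efficient $r$-round learner needs $L\ge q/(2r)$ labels at $w=q^r$ and $\epsilon=1/8$. If $r=1$ and both concepts are $0$ on the support of $R_1$, this bound holds for any number of rounds.*

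*Proof.* Choose the keys uniformly and put $Q=R_{K+1}$. The source draws a level as in Section 4. It then draws from $R_j$ if the level is $j\le r$, and from $Q$ otherwise. Thus $Q\le q^rP$.

Let $B_j$ be the event that the run is $(j-1)$-orderly but not $j$-orderly. Deciding $B_j$ needs only labels of levels below $j$. The experiment can therefore be simulated from $k_1,\dots,k_{j-1}$ and the values of $F_{k_j},\dots,F_{k_K}$ at the random $u$'s.

Replace these values by independent uniform bits, one key at a time. This changes $\Pr(B_j)$ by $o(1)$. After the replacement, the data depend on the levels only through $\min(\lambda_i,j)$. The argument of the claim then bounds the probability by $L/q$.

The original run is therefore $r$-orderly with probability at least $1-rL/q-o(1)$. On this event the two concepts produce the same execution, and the two target errors sum to at least $1$. Hence $2\cdot\frac18\ge1-rL/q-o(1)$, which gives the bound.

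For the last statement, let $B_1$ be the event that any request, in any round, has level $2$. Until this happens all answers are $0$, so the simulation again needs no key. ∎

*Proof of Theorem 4.* Depth $0$ is given by parities (Corollary 1 below).

*Finite depth $K\ge1$.* The *rank* of a point is the least $j$ with $b_j=F_{k_j}(u)$, or $K+1$ if there is none. A concept is specified by the keys and a bit $\sigma$. It labels a point of rank $j\le K$ by $(k_1,\dots,k_j)$, and a point of rank $K+1$ by $(k_1,\dots,k_K,\sigma)$.

One label of rank $j$ lets us recognize and label all points of rank at most $j$. In each round, request one pool point that cannot yet be labeled. After at most $K+1$ requests we can label the highest rank in the pool. A new source point has a higher rank with probability at most $1/(t+1)$, by symmetry. So $t=w/\epsilon$ suffices.

This learner shows that the class is efficiently PAC learnable and that $\deg_{K+1}=0$. For $r\le K$, apply Lemma 4 to the two values of $\sigma$. Since $q$ can be an arbitrarily large polynomial, $\deg_r\ge1/r$. The depth is therefore $K$.

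*Infinite depth.* Use the same class with $K=d$. The learner above uses $d+1$ labels, so $\deg_\infty=0$. Lemma 4 applies to every fixed $r$.

*Case 1.* Take $K=1$. Label the points of rank $1$ by $0$, and the points of rank $2$ by $(k_1,\sigma)$. This class is efficiently PAC learnable: a nonzero label reveals the concept, and if none appears we predict $0$. The last statement of Lemma 4 gives $\deg_\infty=1$. ∎

### 5.2 Boolean Classes

Let $\mathcal M$ be the class of single modular gates $x\mapsto\mathbf 1[\langle k,x\rangle\equiv1\pmod p]$, with $k\in\{0,1\}^n$ and $p\in\{2,3\}$. Boneh et al. [6] conjecture that
$$F_k(u)=\big(\langle k,u\rangle\bmod2\big)\oplus\mathbf 1[\langle k,u\rangle\equiv1\ (\mathrm{mod}\ 3)]\tag{6}$$
is a weak pseudorandom function. This is their LPN-style candidate; see [7] for cryptanalysis. We need only polynomial security.

**Corollary 1.**

*(a) Parities have depth $0$.*

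*(b) Conjunctions, decision lists and halfspaces have degree $1$ for any number of rounds, unless polynomial-size DNF formulas are efficiently PAC learnable.*

*(c) If (6) is a weak pseudorandom function, then $\mathcal M$ has depth $1$. One round requires $w/2$ labels for polynomial $w$, $\epsilon=1/8$ and large $n$, while $O(n^2)$ labels suffice in two rounds.*

*Proof.* We use Occam's razor [5]: a hypothesis chosen from $2^s$ candidates that agrees with $c$ on the whole pool has expected source error $O(s/t)$. For $s=\mathrm{poly}(n)$, a polynomial pool makes this at most $\epsilon/w$.

(a) Request a subset of the pool that is a basis of its span, and output a consistent parity.

(b) These classes are efficiently PAC learnable and contain the conjunctions. Kalai and Kanade [15] show that efficient PQ learning of conjunctions implies efficient PAC learning of DNF. Now apply Theorem 1.

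(c) A gate with modulus $p$ is a polynomial of degree at most $2$ over $\mathbb F_p$. In round one, for each $p$, request pool points whose vectors of monomials of degree at most $2$ form a basis, over $\mathbb F_p$, for those of the whole pool. Interpolate a polynomial $h_p$ on these points. For the true modulus, $h_p$ agrees with $c$ on the whole pool. If $h_2$ and $h_3$ differ at a pool point, request that point in round two and discard the wrong polynomial.

For the lower bound, consider the gates $(\langle k,u\rangle+b)\bmod2$ and $\mathbf 1[\langle k,u\rangle\equiv1\pmod3]$ on inputs $(u,b)$. They agree exactly when $b=F_k(u)$. Apply Lemma 4 with $r=K=1$. ∎

## 6 Conclusion

With unlimited computation, the whole cost of a bounded covariate shift can be paid in unlabeled data. In polynomial time, the degree in $w$ of the number of labels is $0$, $1/r$ or $1$. Efficient PQ learnability decides whether any saving in the degree is possible. The depth then decides how many rounds are needed to remove $w$ entirely. In particular, the one-round label saving of rejection sampling extends to large domains exactly for the classes of depth $0$.

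The classification holds for Boolean classes, but our examples of depth at least $2$ use string-valued labels. We do not know whether a Boolean class can have such a depth. We have also not optimized the polynomial factors in $n$ and $1/\epsilon$, and we have treated only noiseless labels.

## Appendix 1

*Proof of Proposition 1.*

(a) Let $m=\lceil C\epsilon^{-1}\ln(|\mathcal C_n|/\epsilon)\rceil$ for a large constant $C$, and let $t=2wm$. Call two concepts *far* if they differ on at least an $\epsilon/4$ fraction of the target sample. The source is a mixture that gives weight $1/w$ to $Q$. By Chernoff and union bounds, all of the following hold with probability at least $1-\epsilon/2$.

- Every pair at $Q$-distance at least $\epsilon/2$ is far.
- Every far pair has $Q$-distance at least $\epsilon/8$.
- The pool contains $m$ draws from the component $Q$, and these separate every pair at $Q$-distance at least $\epsilon/8$.

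Exhaustive search then finds $m$ pool points that separate all far pairs. Request their labels and output a consistent concept. It is not far from $c$, so its error is below $\epsilon/2$.

(b) Let the PAC learner use $m$ examples for accuracy $\epsilon/2$. Draw $m$ target points and look each one up in the pool. A target draw is missing with probability
$$\sum_xQ(x)(1-P(x))^t\le w\sum_xP(x)e^{-tP(x)}\le\frac{w2^n}t\le\frac{w^2}t.$$
With $t=2mw^2/\epsilon$, all are found except with probability $\epsilon/2$. Request their labels and run the PAC learner.

(c) We use boosting [9]. Label the whole pool and give each point weight $1$. In each step, run the PAC learner with accuracy $1/8$ on the weighted pool until it returns a hypothesis of weighted error at most $1/4$. Then triple the weights of the misclassified points. Each try succeeds with probability at least $1/2$, so $O(\log t)$ tries per step make the total failure probability at most $1/t$.

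After $k$ steps the total weight is at most $t(3/2)^k$. A point misclassified in at least half of the steps has weight at least $3^{k/2}$. So for some $k=O(\log t)$, a strict majority of the hypotheses is correct at every pool point. By Occam's razor, the majority vote has expected source error at most $\mathrm{poly}(n)\log t/t$. This is at most $\epsilon/w$ for $t=w\,\mathrm{poly}(n,1/\epsilon,\log w)$, and part (b) absorbs the logarithms. ∎

## Appendix 2

*Proof of Lemma 1.* Run the given learner with accuracy $\epsilon/32$ and ratio $w_0=w_0(n,\epsilon/32)$. Let $t$ be its pool size, and put $T=2t$.

**Trials.** In a *trial* on $(\mu,\nu)$, hide each pool position independently with probability $1/w_0$. Fill the visible positions with labeled draws from $\mu$. Fill the hidden positions and the target sample from $\nu$. Run the learner, and abort if it requests a hidden position. Let $\mathrm{ab}(\mu,\nu)$ be the probability of aborting.

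The pool is i.i.d. from a mixture that gives weight $1/w_0$ to $\nu$, so
$$\mathbb E[\mathrm{err}_\nu(h)\,\mathbf 1_{\text{no abort}}]\le\epsilon/32.\tag{7}$$
When $\nu=\mu$, the hidden set is independent of the execution in which all requests are answered. Thus
$$\mathrm{ab}(\mu,\mu)\le L/w_0\le1/4.\tag{8}$$
The abort indicator is a random circuit $\phi_\mu$ in $T$ unlabeled inputs: one for each pool position, used if that position is hidden, and $t$ for the target sample. Its mean on inputs from $\nu$ is $\mathrm{ab}(\mu,\nu)$.

**Reweighting.** Fix one labeled draw $x_0$. For $a:\mathcal X\to[0,1]$, define two distributions.

- $\mu_a$ draws $x\sim\mu$, keeps it with probability $a(x)$, and otherwise returns $x_0$.
- $\nu_a$ draws $x\sim\nu$, keeps it with probability $(1-a(x))/16$, and otherwise returns $x_0$.

We can sample $\mu_a$ with labels. Put $S=(64T)^2$, $\eta=1/(128T^2)$ and $a_1\equiv0$. For $s=1,\dots,S$, let $g_s$ be a $(\mu_{a_s},\nu_{a_s})$-slice of a fresh copy of $\phi_{\mu_{a_s}}$, and set
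$$f_s(x)=T\big(g_s(x)-g_s(x_0)\big)-1,\qquad a_{s+1}=\min\{1,\max\{0,a_s+\eta f_s\}\}.$$
Each $a_s$ is computed from $g_1,\dots,g_{s-1}$ by a circuit of polynomial size.

This update is online gradient descent [24], run separately at each point. Since $|f_s|\le2T$, for $v\in\{0,1\}$ we have pointwise
$$(a_{s+1}-v)^2\le(a_s-v)^2-2\eta(v-a_s)f_s+4\eta^2T^2.$$
Summing over $s$ gives
$$\frac1S\sum_s(v-a_s)f_s\le\frac1{2\eta S}+2\eta T^2=\frac1{32}.\tag{9}$$

By (1), conditionally on the earlier steps,
$$\mathrm{ab}(\mu_{a_s},\nu_{a_s})-\mathrm{ab}(\mu_{a_s},\mu_{a_s})=\mathbb E\Big[\tfrac1{16}\nu\big((1-a_s)(f_s+1)\big)-\mu\big(a_s(f_s+1)\big)\Big].$$
Average over $s$ and use (8). Apply (9) with $v=1$ under $\nu$ and with $v=0$ under $\mu$. The result is
$$\frac1S\sum_s\mathbb E\big[\mathrm{ab}(\mu_{a_s},\nu_{a_s})+\mu(a_s)\big]\le\frac14+\frac1{16}+\frac{17}{16}\cdot\frac1{32}<\frac38.\tag{10}$$

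**Output.** Choose $s$ uniformly and perform a fresh trial on $(\mu_{a_s},\nu_{a_s})$. If it aborts, abstain everywhere. Otherwise predict with its hypothesis on $\{a_s\le1/2\}$ and abstain elsewhere.

Since $\mu(a_s>1/2)\le2\mu(a_s)$, inequality (10) bounds the abstention by $3/4$. On $\{a_s\le1/2\}$ we have $\nu\le32\,\nu_{a_s}$, so (7) bounds the error by $\epsilon$. ∎
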